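\documentclass[11pt, twoside]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\newtheorem{theor}{Theorem}[section]
\newtheorem{lem}[theor]{Lemma}
\theoremstyle{definition}
\newtheorem{defin}[theor]{Definition}
\newtheorem{exam}[theor]{Example}
\newtheorem{rem}[theor]{Remark}
\numberwithin{equation}{section}

\newcommand{\es}{\emptyset}
\newcommand{\pa}{\mathrm{par}}
\newcommand{\ar}{\mathrm{ar}}
\newcommand{\uhr}{{\upharpoonright}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcB}{\mathcal{B}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\mbV}{\mathbf{V}}
\newcommand{\mbW}{\mathbf{W}}
\newcommand{\mbX}{\mathbf{X}}
\newcommand{\mbY}{\mathbf{Y}}
\newcommand{\mbOm}{\mathbf{\Omega}}
\newcommand{\mbbG}{\mathbb{G}}
\newcommand{\mbbM}{\mathbb{M}}
\newcommand{\mbbP}{\mathbb{P}}

\title[Markov logic networks versus lifted Bayesian networks]
{A short proof that Markov logic networks and lifted Bayesian networks are incomparable}
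\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
Markov logic networks (MLNs) and lifted Bayesian networks (LBNs) are two ways of specifying a random relational structure on $\{1, \ldots, n\}$ for all $n$ at once. Koponen proved that if the language has a unary relation symbol, then quantifier-free MLNs and LBNs are incomparable: each formalism contains a network which differs from any given network of the other on all sufficiently large domains.

We prove this theorem in less than a page, for the same two sequences of distributions. The argument works directly in the given language. It needs no normal form for MLNs, no removal of edges from LBNs, and no reduction to a language with one symbol.

A few more lines show that, in both directions, approximation in total variation is also impossible, even if the MLNs may use quantifiers.
\end{abstract}

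\maketitle

\section{Introduction}

\subsection{Relations and uncertainty}

A collection of objects, together with their properties and the relations between them, can be represented by a finite first-order structure, also called a \emph{possible world}. Uncertainty about the world is then represented by a probability distribution on structures. In statistical relational AI one wants a single specification to give such a distribution for every number of objects. Several formalisms do this, so it is natural to ask whether one of them can replace another.

\subsection{Undirected and directed models}

A \emph{Markov logic network} (MLN), introduced by Richardson and Domingos \cite{RD}, is a list of weighted formulas. It rewards a world for every tuple that satisfies one of them. A \emph{lifted Bayesian network} (LBN) builds a world one relation at a time. Each relation is decided by independent coin tosses, with biases that may depend on relations built earlier.

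\begin{exam}
Let $R(x)$ mean ``$x$ votes yes'' and give the formula $R(x) \leftrightarrow R(y)$ weight 1. With two voters, each of the two unanimous outcomes gets probability $2/5$, whatever the other relations are. With two independent coins, of any biases, one of the unanimous outcomes has probability at most $1/4$. In an LBN we can tell which one by looking at the relations built before $R$. Half of our proof consists of saying this for $n$ voters.
\end{exam}

\subsection{Contributions}

Our subject is the incomparability theorem of Koponen \cite[Theorem~3.16]{Kop}, stated below as Theorem~\ref{main}. The proof in \cite{Kop}, which is the only earlier one that we know of, has two stages. It first treats the language $\{R\}$ with $R$ unary (Theorems~3.9 and~3.14 there, proved in Appendices~B and~D). It then reduces a general language to this case. In one direction the reduction removes ``asymptotically redundant'' edges from an LBN (Definition~3.6 and Lemma~3.7) in order to argue that $R$ has no parents. In the other it puts an MLN into a normal form (Algorithms~2.9 and~2.11 and Lemma~2.12) and constructs from it a new MLN over $\{R\}$.

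Section~\ref{sec:proof} gives a self-contained proof with no reduction. In the first direction we let the distinguishing event depend on the parents of $R$. Then the shape of the network is irrelevant, and the inequality $p(1-p) \leq 1/4$ suffices. In the second direction we compare two worlds that differ in one atomic fact.

Section~\ref{sec:approx} shows that the same arguments separate the two formalisms in total variation distance, by $1/2 - o(1)$ in the first direction and by $1/e - o(1)$ in the second, also when quantifiers are allowed. In \cite{Kop} a separation of this kind is proved for the first direction and the language $\{R\}$, with the constant $0.01$.

The appendices, which are not needed for the above, prove the other three principal results of \cite{Kop}. Appendix~\ref{app:colour} derives the theorem on colour proportions from our counting lemma, again without normal forms. Appendix~\ref{app:degree} shortens the argument of \cite{Kop} about bounded degrees. Appendix~\ref{app:uniform} makes the comparison with the uniform distribution self-contained, by a standard method.

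\subsection{Related work and discussion}

For propositional models, the incomparability of Markov networks and Bayesian networks is classical \cite[Chapter~3]{Pea}. In the relational setting, Poole, Buchman, Natarajan and Kersting \cite{PBNK} and Buchman and Poole \cite{BP} proved limits on the ability of MLNs to represent the aggregation used in directed models. Tousinejad and Koponen \cite{TK} continue the study in \cite{Kop} in another direction, that of logical convergence laws.

Several of our ingredients come from earlier work. The two sequences of distributions in Theorem~\ref{main} are those of \cite{Kop}. So is the idea of counting equality patterns to see that a logarithmic probability ratio is a polynomial in $n$. It is used in \cite[Appendix~D]{Kop}, over $\{R\}$, for the worlds in which $R$ is empty and full. The estimate \eqref{Z bound} is essentially from \cite[Appendix~B]{Kop}. Polynomials arising from weighted formulas also occur in the work of Kazemi et al.\ \cite{KBKNP}, and Weitk\"amper \cite{Wei} analyses MLNs through the effect of changing a single atomic fact. What we add is the event in \eqref{event}, the observation that the reductions can be avoided, and the resulting stronger separations.

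\subsection{Notation and terminology}

We write $[n] := \{1, \ldots, n\}$, with $[0] := \es$, and $(m)_s := m(m-1)\cdots(m-s+1)$, with $(m)_0 := 1$. A \emph{language} $\sigma$ is a finite set of relation symbols $Q$ with arities $\ar(Q) \geq 1$. Formulas are first-order and may use `$=$'. The $\sigma$-structures with domain $[n]$, $n \geq 1$, are called \emph{worlds} and form the set $\mbW_n$. For a structure $\mcA$, we let $Q^\mcA$ be the interpretation of $Q$, we let $\mcA \uhr \tau$ be the reduct to $\tau \subseteq \sigma$, and we let $\varphi(\mcA)$ be the set of tuples satisfying $\varphi(\bar{x})$. For a sentence $\varphi$, the number $|\varphi(\mcA)|$ is its truth value.

As in \cite{Kop}, a symbol may be declared to be irreflexive and symmetric. In a random world such a symbol is decided once for each set of $\ar(Q)$ elements, instead of once for each tuple. This is no restriction on a unary symbol, and the proofs are the same with or without such declarations.

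\section{Markov logic networks and lifted Bayesian networks}

\noindent
We recall the two formalisms in the generality of \cite{Kop}.

\begin{defin}
An \emph{MLN} $\mbbM$ over $\sigma$ consists of finitely many pairs $(\varphi(\bar{x}), w)$, each made of a formula, called a \emph{soft constraint}, and a real \emph{weight} $w \geq 0$. It is \emph{quantifier-free} if all its soft constraints are. For $\mcA \in \mbW_n$ put
\[
H^\mbbM(\mcA) := \sum_{(\varphi, w) \in \mbbM} w\,|\varphi(\mcA)|,
\qquad
\mbbP_n^\mbbM(\mcA) := \frac{2^{H^\mbbM(\mcA)}}{\sum_{\mcB \in \mbW_n} 2^{H^\mbbM(\mcB)}}.
\]
\end{defin}

\begin{defin}
An \emph{LBN} $\mbbG$ over $\sigma$ consists of a directed acyclic graph on $\sigma$ and a map $S_Q$ for each $Q \in \sigma$. Let $\pa(Q)$ be the set of parents of $Q$. The map assigns a number $S_Q(\mcB, \bar{a}) \in [0, 1]$ to each finite $\pa(Q)$-structure $\mcB$ and each $\ar(Q)$-tuple $\bar{a}$ from $\mcB$, and it is invariant under isomorphisms. For $\mcA \in \mbW_n$ put
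\[
\mbbP_n^\mbbG(\mcA) := \prod_{Q \in \sigma} \
\prod_{\bar{a} \in Q^\mcA} S_Q(\mcA \uhr \pa(Q), \bar{a})
\prod_{\bar{a} \notin Q^\mcA} \big(1 - S_Q(\mcA \uhr \pa(Q), \bar{a})\big).
\]
\end{defin}

\noindent
This product is the probability that the following procedure outputs $\mcA$. Visit the symbols in an order in which parents precede children. On reaching $Q$, with its parents already interpreted as $\mcB$, put each $\bar{a}$ into $Q$ independently with probability $S_Q(\mcB, \bar{a})$.

\section{The relative strength of the two formalisms}

\noindent
In this section $\sigma$ is any language containing a unary symbol $R$. We call the elements of $R^\mcA$ \emph{coloured} and the set $R^\mcA$ the \emph{colouring} of $\mcA$. We first prove the incomparability theorem and then show what more its proof gives.

\subsection{Incomparability}\label{sec:proof}

For $0 \leq m \leq n$, let $\mcC_{n,m} \in \mbW_n$ be the world with colouring $[m]$ in which all other relations are empty.

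\begin{lem}\label{polynomial}
If $\mbbM$ is a quantifier-free MLN, then $H^\mbbM(\mcC_{n,m})$ is a polynomial in $n$ and~$m$.
\end{lem}

\begin{proof}
Let the \emph{pattern} of a tuple record which entries are equal and which are coloured. In the worlds $\mcC_{n,m}$ the pattern decides every atomic formula, and hence every quantifier-free $\varphi$. A pattern with $s$ distinct coloured and $t$ distinct uncoloured entries is shared by exactly $(m)_s (n-m)_t$ tuples. So $|\varphi(\mcC_{n,m})|$ is a fixed finite sum of such products.
\end{proof}

\begin{theor}[Koponen {\cite[Theorem~3.16]{Kop}}]\label{main}
Let $\sigma$ contain a unary symbol.
\begin{enumerate}
\item[(a)] Some quantifier-free MLN $\mbbM_0$ over $\sigma$ satisfies $\mbbP_n^{\mbbM_0} \neq \mbbP_n^\mbbG$ for all LBNs $\mbbG$ over $\sigma$ and all $n \geq 2$.
\item[(b)] Some LBN $\mbbG_0$ over $\sigma$ has the property that, for each quantifier-free MLN $\mbbM$ over $\sigma$, the equality $\mbbP_n^{\mbbG_0} = \mbbP_n^\mbbM$ holds for only finitely many $n$.
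\end{enumerate}
\end{theor}

\begin{proof}
(a) Let $\mbbM_0 := \{(R(x) \leftrightarrow R(y), 1)\}$ and $n \geq 2$. If $\mcA$ has $m$ coloured elements, then $H^{\mbbM_0}(\mcA) = n^2 - 2m(n-m)$. So, given any interpretation of the other symbols, each of the colourings $\es$ and $[n]$ has conditional probability $1/Z_n$, where
\[
Z_n := \sum_{m=0}^n \binom{n}{m} 4^{-m(n-m)} < 2^n.
\]
Now let $\mbbG$ be an LBN. If the parents of $R$ have been interpreted as $\mcB$, and $p_a := S_R(\mcB, a)$, then $\mbbG$ produces these two colourings with probabilities $\prod_{a \in [n]} (1 - p_a)$ and $\prod_{a \in [n]} p_a$. Since $p_a(1-p_a) \leq 1/4$, one of these numbers is at most $2^{-n}$. Choose such a colouring $h(\mcB) \in \{\es, [n]\}$ for each $\mcB$, and let
\begin{equation}\label{event}
\mbX_n := \big\{ \mcA \in \mbW_n : R^\mcA = h(\mcA \uhr \pa(R)) \big\}.
\end{equation}
As $R \notin \pa(R)$, conditioning on $\mcA \uhr \pa(R)$ in both distributions gives
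\begin{equation}\label{gap}
\mbbP_n^\mbbG(\mbX_n) \ \leq \ 2^{-n} \ < \ 1/Z_n \ = \ \mbbP_n^{\mbbM_0}(\mbX_n).
\end{equation}

(b) Fix any $\alpha > 0$. Let $\mbbG_0$ have no edges and, on domains of size $n$, let $S_R := n^{-\alpha}$ and $S_Q := 1/2$ for $Q \neq R$. Let $\mbbM$ be a quantifier-free MLN. By Lemma~\ref{polynomial},
\[
D(n) := H^\mbbM(\mcC_{n,1}) - H^\mbbM(\mcC_{n,0})
\]
is a polynomial. For $n \geq 2$, the probability of $\mcC_{n,1}$ divided by that of $\mcC_{n,0}$ is $2^{D(n)}$ under $\mbbM$ and $1/(n^\alpha - 1)$ under $\mbbG_0$. Hence $\mbbP_n^{\mbbG_0} = \mbbP_n^\mbbM$ implies
\[
(n^\alpha - 1)\, 2^{D(n)} = 1.
\]
If $D(n)$ is bounded below, then the left side tends to $\infty$. Otherwise $D(n)$ tends to $-\infty$ at least linearly, and the left side tends to $0$. In both cases the equation holds for only finitely many $n$.
\end{proof}

\begin{rem}
In \cite{Kop}, part (a) is stated for sufficiently large $n$. Part (b) also has the degenerate witness $S_R := 0$, because an MLN gives every world positive probability. We have not used this: $\mbbP_n^{\mbbG_0}$ has full support for $n \geq 2$. For $\sigma = \{R\}$ the argument above proves \cite[Theorem~3.14]{Kop}.
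\end{rem}

\subsection{Approximation, quantifiers and higher arities}\label{sec:approx}

The \emph{total variation distance} between two distributions on $\mbW_n$ is
\[
d(\mbbP, \mbbP') := \max_{\mbX \subseteq \mbW_n} |\mbbP(\mbX) - \mbbP'(\mbX)|.
\]
To handle quantifiers we use the usual back-and-forth argument (see e.g.\ \cite{EF}). A \emph{partial isomorphism} is an isomorphism between two induced, possibly empty, substructures.

\begin{lem}\label{back and forth}
Suppose that every partial isomorphism from $\mcA$ to $\mcB$ that is defined on fewer than $k$ elements can be extended to include any given element of $\mcA$, and also to include any given element of $\mcB$. Then partial isomorphisms from $\mcA$ to $\mcB$ preserve the truth values of all formulas in which at most $k$ variables occur.
\end{lem}

\begin{proof}
Use induction on formulas. Atomic formulas and connectives are immediate. For $\exists y\, \psi$, restrict the map to the values of the at most $k-1$ free variables, and then extend it to include a witness from either side.
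\end{proof}

\begin{theor}\label{distance}
Let $\sigma$ contain a unary symbol.
\begin{enumerate}
\item[(a)] For every LBN $\mbbG$ over $\sigma$ and all $n \geq 2$, we have $d(\mbbP_n^{\mbbM_0}, \mbbP_n^\mbbG) \geq \frac{1}{2} - 2^{1-n}$.
\item[(b)] There is an LBN $\mbbG_1$ over $\sigma$, giving every world positive probability, such that $\liminf_{n \to \infty} d(\mbbP_n^{\mbbG_1}, \mbbP_n^\mbbM) \geq 1/e$ for every MLN $\mbbM$ over $\sigma$, with or without quantifiers.
\end{enumerate}
\end{theor}

\begin{proof}
(a) Since $m(n-m) \geq n-1$ for $0 < m < n$,
\begin{equation}\label{Z bound}
2 \ \leq \ Z_n \ \leq \ 2 + 2^n 4^{1-n} \ = \ 2(1 + 2^{1-n}).
\end{equation}
Thus $1/Z_n \geq \frac{1}{2} - 2^{-n}$, and the claim follows from \eqref{gap}.

(b) Suppose that at most $k$ variables occur in each soft constraint of $\mbbM$. If $n, n' \geq m + k$, then $\mcC_{n,m}$ and $\mcC_{n',m}$ both have exactly $m$ coloured elements and at least $k$ uncoloured ones, so Lemma~\ref{back and forth} applies to them. For fixed $m$ and all $n \geq m + k$, the pattern of a tuple therefore still decides each soft constraint. By the count in Lemma~\ref{polynomial}, the function $D(n)$ defined above agrees with a polynomial for $n > k$. As before, $n 2^{D(n)}$ tends to $0$ or to $\infty$.

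Let $\mbbG_1$ have no edges, with $S_R := 1/(n+1)$ and $S_Q := 2^{-n}$ for $Q \neq R$. Let $\mbV_n^0 := \{\mcC_{n,0}\}$, and let $\mbV_n^1$ consist of the $n$ worlds isomorphic to $\mcC_{n,1}$. Under $\mbbG_1$ all relations other than $R$ are empty with probability $1 - o(1)$, because there are only polynomially many tuples. Hence
\[
\mbbP_n^{\mbbG_1}(\mbV_n^0) = \mbbP_n^{\mbbG_1}(\mbV_n^1)
= \Big(\frac{n}{n+1}\Big)^n \big(1 - o(1)\big) \ \to \ \frac{1}{e}.
\]
But $\mbbP_n^\mbbM(\mbV_n^1) / \mbbP_n^\mbbM(\mbV_n^0) = n 2^{D(n)}$, so either $\mbbP_n^\mbbM(\mbV_n^1) \to 0$ or $\mbbP_n^\mbbM(\mbV_n^0) \to 0$.
\end{proof}

\begin{rem}
(a) By \eqref{Z bound}, the colourings $\es$ and $[n]$ both have limit probability $1/2$ under $\mbbM_0$. Together with Theorem~\ref{distance}(a), this gives \cite[Theorem~3.9]{Kop}. The constant $1/2$ is best possible for $\mbbM_0$, since the LBN with $S_R := 0$ and $S_Q := 1/2$ for $Q \neq R$ is at distance $1 - 1/Z_n$ from it.

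(b) A unary symbol is not essential. Let $R$ have any arity, and suppose that it is not declared irreflexive. Call $a$ coloured if $R(a, \ldots, a)$ holds, and use the set of coloured elements in place of $R^\mcA$ in \eqref{event}. In the definitions of $\mcC_{n,m}$, $\mbbG_0$ and $\mbbG_1$, treat the nonconstant tuples of $R$ like the tuples of the other symbols. With $R(x)$ read as $R(x, \ldots, x)$, the proofs of Theorems~\ref{main} and~\ref{distance} are then unchanged.
\end{rem}

\section{Conclusion}

\noindent
The incomparability of MLNs and LBNs rests on one limitation of each. Once the parents of a relation are known, an LBN decides its tuples independently, so it cannot favour both unanimous outcomes. For an MLN, the logarithm of the odds of adding one fact to the empty world is eventually a polynomial in $n$, so these odds cannot decay like a power of $n$. Both limitations can be seen directly in the given language.

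Our LBNs in part (b), like the one in \cite{Kop}, use probabilities that depend explicitly on $n$, and all comparisons are made over a fixed language. We have not considered LBNs without such dependence, or networks that may use auxiliary symbols which are afterwards summed out.

\appendix

\section{Colour proportions}\label{app:colour}

\begin{theor}[{\cite[Theorem~3.11]{Kop}}]
Let $\mbbM$ be a quantifier-free MLN over $\{R\}$, where $R$ is unary. There is a nonconstant polynomial $f$, determined by $\mbbM$, such that for all $\varepsilon > 0$ the following has $\mbbP_n^\mbbM$-probability tending to $1$: the proportion $|R^\mcA|/n$ is at distance less than $\varepsilon$ from one of the finitely many maximum points of $f$ on $[0,1]$.

If all soft constraints of positive weight have one variable, then the only such point is $2^c/(1+2^c)$, where $c$ is the total weight of the constraints satisfied by a coloured element minus the total weight of those satisfied by an uncoloured element.
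\end{theor}

\begin{proof}
A world with $m$ coloured elements is isomorphic to $\mcC_{n,m}$. So its probability is proportional to $2^{F(n,m)}$, where $F(n,m) := H^\mbbM(\mcC_{n,m}) - H^\mbbM(\mcC_{n,0})$. By Lemma~\ref{polynomial}, $F$ is a polynomial, and it is divisible by $m$.

Suppose that $F = cm$ for a constant $c$, as happens in the one-variable case. Then the elements are coloured independently with probability $p := 2^c/(1+2^c)$. The law of large numbers gives the claim with $f(x) := -(x-p)^2$.

Otherwise $F$ has total degree $\ell \geq 2$. Let $F_\ell$ be its homogeneous part of degree $\ell$, and put $f(x) := F_\ell(1, x)$. Then $f \neq 0$ and $f(0) = 0$, so $f$ is nonconstant. Uniformly for $0 \leq m \leq n$,
\[
F(n,m) = n^\ell f(m/n) + O(n^{\ell-1}).
\]
Let $x_0$ be a maximum point. By compactness there is $\delta > 0$ such that $f(x) \leq f(x_0) - \delta$ whenever $x \in [0,1]$ is at distance at least $\varepsilon$ from all maximum points. Comparison with $\mcC_{n, \lfloor x_0 n \rfloor}$ shows that a world with such a proportion $x$ has probability at most $2^{-\delta n^\ell + O(n^{\ell-1})}$. There are only $2^n$ worlds and $\ell \geq 2$, so the total probability of these worlds tends to $0$.
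\end{proof}

\section{Bounded degree as a soft constraint}\label{app:degree}

\noindent
Here $\mbW_n$ is the set of simple undirected graphs on $[n]$. Fix $\Delta \geq 1$ and put $k := \Delta + 2$. Let $\varphi(x_1, \ldots, x_k)$ be a formula which fails exactly when $x_2, \ldots, x_k$ are distinct neighbours of $x_1$. The set $\mbOm_n$ of graphs in which it never fails consists of those with maximum degree at most $\Delta$. In \cite[Theorem~4.2 and Appendix~E]{Kop} the probability of $\mbOm_n$ is shown to be $O(1/n)$ by inserting a star. Inserting a clique makes the counting easier and the bound better.

\begin{theor}
If $w \geq 0$ and $\mbbM = \{(\varphi, w)\}$, then $\mbbP_n^\mbbM(\mbOm_n) = O(n^{-k})$.
\end{theor}

\begin{proof}
For $\mcA \in \mbOm_n$ and a $k$-element set $K \subseteq [n]$, let $\mcA_K$ be $\mcA$ with all edges inside $K$ added. The vertices of degree greater than $\Delta$ in $\mcA_K$ are exactly those of $K$. So $\mcA_K$ determines $K$, and each graph arises from at most $2^{\binom{k}{2}}$ pairs $(\mcA, K)$. All degrees in $\mcA_K$ are less than $2k$, so at most $v := k(2k)^{k-1}$ tuples violate $\varphi$. Hence $\mbbP_n^\mbbM(\mcA) \leq 2^{wv}\, \mbbP_n^\mbbM(\mcA_K)$. Summing over all pairs gives $\binom{n}{k} \mbbP_n^\mbbM(\mbOm_n) \leq 2^{wv + \binom{k}{2}}$.
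\end{proof}

\section{Comparison with the uniform distribution}\label{app:uniform}

\noindent
Let $\sigma$ have $r \geq 1$ symbols, of maximal arity $\rho$, and let $\mbbP_n^{uni}$ be the uniform distribution on $\mbW_n$. Let $\mbbM = \{(\varphi(x_1, \ldots, x_\nu), w)\}$ with $w > 0$, and let $\mbY_n$ be the set of worlds in which at most $r n^\rho / w$ tuples violate $\varphi$. The next result contains \cite[Theorem~2.8]{Kop}. Part (a) is proved as it is there. Part (b) is a counting version of Fagin's argument with extension axioms \cite{Fag}.

\begin{theor}
\begin{enumerate}
\item[(a)] If at least $2^{cn}$ worlds in $\mbW_n$ satisfy $\forall \bar{x}\, \varphi(\bar{x})$, then $\mbbP_n^\mbbM(\mbY_n) \geq 1 - 2^{-cn}$.
\item[(b)] Suppose that $\nu > \rho$, and that the $\mbbP_n^{uni}$-probability that some tuple of distinct elements violates $\varphi$ does not tend to $0$. Then there is $\gamma > 0$ such that $\mbbP_n^{uni}(\mbY_n) \leq 2^{-\gamma n}$ for all large $n$.
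\end{enumerate}
\end{theor}

\begin{proof}
(a) The worlds without violations are equally likely, so each has probability at most $2^{-cn}$. A world outside $\mbY_n$ thus has probability at most $2^{-cn - rn^\rho}$, and $|\mbW_n| \leq 2^{rn^\rho}$.

(b) Let $k \geq \nu$ bound the number of variables in $\varphi$. Put $q := 2^{-rk^\rho}$ and fix $\delta > 0$ with $2^\delta(1 - q/2) < 1$. A \emph{request} consists of a set $U \subseteq [n]$ with $|U| < k$ and a consistent choice of truth values for all relational atoms over $U \cup \{y\}$ that involve the new element $y$. Call a world \emph{rich} if every request is met by at least $\delta n$ elements $y \notin U$.

Under $\mbbP_n^{uni}$, different elements meet a given request independently, each with probability at least $q$. If $N$ is the number that do, then Markov's inequality gives
\[
\mbbP_n^{uni}(N < \delta n) \ \leq \ 2^{\delta n}\, \mathbb{E}\big[2^{-N}\big] \ \leq \ 2^{\delta n} (1 - q/2)^{n-k}.
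\]
There are $O(n^k)$ requests. So for some $\gamma > 0$ and all large $n$, a world fails to be rich with probability at most $2^{-\gamma n}$.

By the hypothesis, some rich world $\mcB$ therefore contains a tuple $\bar{b}$ of distinct elements that violates $\varphi$. Let $\mcA \in \mbW_n$ be any rich world. Choosing entries one at a time, we find at least $(\delta n)^\nu$ tuples $\bar{a}$ in $\mcA$ such that $\bar{a} \mapsto \bar{b}$ is a partial isomorphism. Lemma~\ref{back and forth} applies to any two rich worlds, so all these tuples violate $\varphi$. For large $n$ we have $(\delta n)^\nu > r n^\rho / w$, and then $\mbY_n$ contains no rich world.
\end{proof}

\end{document}
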